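# On the Generic Failure of Stepwise Learning in Barlow Twins and VICReg from Small Readout Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint embedding methods are thought to learn their embeddings one dimension at a time, in steps that separate as the initialization shrinks. We show that this picture relies on a rotation symmetry which Barlow Twins and VICReg lack. We study gradient flow with an encoder initialized at ordinary scale and a linear readout initialized at scale $\alpha\to0$. For VICReg and batch-normalized Barlow Twins, and almost every initial feature matrix with at least $d$ growing modes, all $d$ embedding dimensions cross every sufficiently small threshold within a time window that stays bounded as $\alpha\to0$. This holds whether or not the encoder is trained. For unnormalized Barlow Twins with off-diagonal weight $\lambda\ne1$, feature learning has the same effect under an explicit condition, which we verify for a class of randomly initialized deep networks. For this last loss we also follow training to its end. For an open dense set of smooth encoders with uniformly positive definite feature cross-correlation, the loss falls to zero in a single drop.

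## 1. Introduction

Self-supervised learning (SSL) offers many losses that perform about equally well, and one would like to know what their training dynamics share. Simon et al. (2023) proposed an influential answer. They solved a linear model of Barlow Twins in which the $k$-th embedding dimension appears at time about $\gamma_k^{-1}\log(1/\alpha)$, where $\alpha$ is the initialization scale and $\gamma_k$ is an eigenvalue of a contrastive kernel. They saw similar staircases in ResNets trained with Barlow Twins (Zbontar et al., 2021), SimCLR (Chen et al., 2020) and VICReg (Bardes et al., 2022). They conjectured that, for suitable losses and a linear readout, stepwise learning is generic even when the kernel evolves.

Their solvable model sets $\lambda=1$ and removes batch normalization. These two changes make the loss invariant under rotations of the embedding. The published Barlow Twins and VICReg losses are invariant under permutations and sign flips of the coordinates, but not under general rotations.

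We prove that this difference changes the small-initialization limit. The table gives the number of dimensions born in the first step, under the genericity conditions of the results cited.

| Loss | Frozen encoder | Trained encoder | Result |
|---|---|---|---|
| Smooth and rotation invariant | $1$ | $1$ | Proposition 4.2 |
| Unnormalized Barlow Twins, $\lambda\neq1$ | $1$ | $d$ | Proposition 4.2, Theorem 5.2 |
| Batch-normalized Barlow Twins | $d$ | $d$ | Theorem 5.1 |
| VICReg | $d$ | $d$ | Theorem 5.1 |

Throughout, only the readout is small at initialization. Our contributions are these:

- We give a condition on the quartic Taylor term of the loss which makes all dimensions appear together, for almost every initial feature matrix with $d$ growing modes. VICReg and batch-normalized Barlow Twins satisfy it.
- We compute how feature learning creates the missing dimensions for unnormalized Barlow Twins. All three losses then fail to be stepwise, almost surely, in networks of any depth with a wide analytic last hidden layer whose inputs are linearly independent.
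- We prove that unnormalized Barlow Twins with $0<\lambda\ne1$ has no intermediate plateau for an open dense set of smooth, uniformly positive encoders. The training time is then $\gamma_1^{-1}\log(1/\alpha)+O(1)$.

### 1.1. Motivation

The stepwise picture has been used to explain why SSL is slow: training must wait for the weakest eigenmode to grow out of the initialization. This reasoning assumes that the initialization is the only source of each new dimension. If the first step itself produces the other dimensions at an amplitude independent of $\alpha$, then shrinking the initialization cannot separate the steps, however small that amplitude is. The question is therefore whether the first step has rank *exactly* one. Experiments at moderate $\alpha$ cannot settle this.

## 2. Related works

**Dynamics of SSL.** Ziyin et al. (2023) studied SSL losses through quartic expansions at the origin, and Simon et al. (2023) solved the dynamics of a rotation-invariant quartic model. Agrawal et al. (2024) studied weak orthogonalization from small initialization and found a bias toward dominant eigenfunctions. Fleissner et al. (2024) gave conditions under which the neural tangent kernel becomes constant at large width under Barlow Twins. Our results concern a term that the rotation-invariant model omits. They do not contradict the solution of that model.

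**Saddle-to-saddle learning.** Sequential learning is well studied in linear networks and matrix factorization (Saxe et al., 2014; Li et al., 2021; Jacot et al., 2021; Martin et al., 2026). Our Lemma 4.1 is a variant of the escape theorem of Li et al. (2021), who also proved that the first phase of symmetric matrix factorization has rank one. Closest in spirit, Zhang et al. (2025) explain staircases through invariant manifolds, and observe that tanh networks, which lack the relevant manifolds, need not show them. We prove for specific SSL losses that the escaping trajectory generically has the largest possible rank, and in one case that it generically avoids every later saddle.

**Physics and dynamical systems.** The quartic term we isolate is the *cubic anisotropy* of Landau theory (Aharony, 1973). Expanding invariant manifolds in power series is classical (see Cabré et al., 2003). Our last theorem is in the tradition of generic transversality (Smale, 1961), and we borrow the use of a decaying adjoint solution from that literature (e.g. Brunovský and Poláčik, 1997). Those theorems do not apply directly, because we perturb only the encoder. Indeed, no perturbation of the encoder removes the first intermediate plateau when $\lambda=1$.

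## 3. Preliminaries

We have $n\ge2$ positive pairs, hence $N=2n$ views. An encoder with parameters $\theta\in\mathbb R^p$ produces a feature matrix $H(\theta)\in\mathbb R^{N\times m}$. A readout $W\in\mathbb R^{d\times m}$, with rows $w_i$ and $m\ge d\ge2$, produces embeddings $F=H(\theta)W^\top$, with columns $f_i=H(\theta)w_i$. We run gradient flow on $\mathcal L(F)$ in both $\theta$ and $W$, from
$$\theta(0)=\theta_0,\qquad W(0)=\alpha W_0 .$$
A frozen encoder is one with constant $H$. We assume that $H$ is $C^\infty$ near $\theta_0$, that $\mathcal L$ is $C^\infty$ near $0$, and that $\mathcal L$ is invariant under permutations and sign flips of the columns.

Any such loss has an expansion (see Appendix A.2)
$$\mathcal L(F)=\mathcal L(0)-\frac12\sum_i\mathfrak m(f_i)+\sum_i q(f_i)+\mathcal B(FF^\top)+O(|F|^6). \tag{1}$$
Here $\mathfrak m(f)=f^\top Mf$ with $M$ symmetric, $q$ is a quartic form, and $\mathcal B$ is a quadratic form. Of the displayed terms, only the *anisotropy* $q$ breaks rotation invariance.

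We treat three losses. Write $f_i=(a_i,a_i')$ for the two branches. For a single column, abbreviate the two empirical variances and the covariance by $\mathrm v,\mathrm v',\mathrm c$.

**Batch-normalized Barlow Twins.** With the usual stabilizer $\epsilon>0$,
$$\mathcal L=\sum_i(\hat C_{ii}-1)^2+\lambda\sum_{i\ne k}\hat C_{ik}^2,\qquad \hat C_{ik}=\frac{\operatorname{cov}(a_i,a_k')}{\sqrt{(\operatorname{var}a_i+\epsilon)(\operatorname{var}a'_k+\epsilon)}} .$$
Expanding gives $\mathfrak m=4\mathrm c/\epsilon$ and $q=\mathrm c\,(\mathrm v+\mathrm v'+(1-\lambda)\mathrm c)/\epsilon^2$.

**VICReg.** With $c_1,c_2,c_3>0$ and $0<\epsilon<1$,
$$\mathcal L=\frac{c_1}{n}\sum_i|a_i-a_i'|^2+\sum_{b\in\{a,a'\}}\Big[c_2\sum_i\big(1-\sqrt{\operatorname{var}b_i+\epsilon}\big)_++c_3\sum_{i\ne k}\operatorname{cov}(b_i,b_k)^2\Big].$$
Here
$$\mathfrak m=\frac{c_2}{\sqrt\epsilon}(\mathrm v+\mathrm v')-\frac{2c_1}{n}|a-a'|^2,\qquad q=\Big(\frac{c_2}{8\epsilon^{3/2}}-c_3\Big)(\mathrm v^2+\mathrm v'^2).$$
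We always exclude the coincidence $c_2=8\epsilon^{3/2}c_3$, which is far from the standard hyperparameters.

**Unnormalized Barlow Twins.** Let $M=\frac1{2n}\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, $C=F^\top MF$, $\lambda>0$ and $\delta=1-\lambda$. Then
$$\mathcal L=\frac14\Big[\sum_i(C_{ii}-1)^2+\lambda\sum_{i\ne k}C_{ik}^2\Big],\qquad q=\frac\delta4\,\mathfrak m^2. \tag{2}$$
At $\lambda=1$ this is the loss of Simon et al., up to a factor that rescales time.

For every loss, put $\Gamma(\theta)=H(\theta)^\top MH(\theta)$, $H_0=H(\theta_0)$ and $\Gamma_0=\Gamma(\theta_0)$. Let $\gamma_1\ge\dots\ge\gamma_m$ be the eigenvalues of $\Gamma_0$, with orthonormal eigenvectors $v_j$. Define
$$\tau_\alpha=\frac{\log(1/\alpha)}{\gamma_1},\qquad u=W_0v_1,\qquad \Delta(u)=\prod_iu_i\prod_{i<k}(u_k^2-u_i^2).$$
For Gaussian $W_0$ we have $\Delta(u)\ne0$ almost surely.

**Definition 3.1 (Separated and simultaneous learning).** Let $T_k$ be the first time at which the $k$-th singular value $\sigma_k(F)$ reaches a threshold $c$. The first step is *separated* if, for every sufficiently small $c>0$, $T_2-T_1\to\infty$ as $\alpha\to0$. Learning is *simultaneous* if, for every sufficiently small $c>0$, all of $T_1,\dots,T_d$ equal $\tau_\alpha+O(1)$.

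## 4. Isolating the first step

In this section we assume $\gamma_1>\max(\gamma_2,0)$ and $u\neq0$.

### 4.1. The escape trajectory

Let $x_\alpha(t)$ denote $(\theta-\theta_0,W)$ at time $\tau_\alpha+t$, and put $z=e^{\gamma_1t}$.

**Lemma 4.1 (Escape trajectory).** *There is a unique solution of the gradient flow with $x_*(t)=z\,(0,uv_1^\top)+O(z^2)$ as $t\to-\infty$. There are $t_0$ and $K$ such that, for $t\le t_0$, $|x_\alpha(t)|\le Kz$ and $x_\alpha(t)\to x_*(t)$ as $\alpha\to0$. Moreover, $x_*$ has an asymptotic expansion in powers of $z$, given by the unique formal solution with this leading term.*

The proof is in Appendix A.1. By continuous dependence, the convergence is uniform on compact time intervals on which $x_*$ exists and the flow is smooth. We mark quantities evaluated along $x_*$ with a star.

The bound $|x_\alpha|\le Kz$ gives $T_1\ge\tau_\alpha-O(1)$. Consequently, **learning is simultaneous if $F_*(t)$ has rank $d$ for some $t\le t_0$.**

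### 4.2. When symmetry keeps the rank at one

**Proposition 4.2.** *Let $H$ and $\mathcal L$ be smooth everywhere, with $\mathcal L$ bounded below. The first step is separated in each of these cases:*

*(a) $\mathcal L(FU)=\mathcal L(F)$ for all orthogonal $U$;*

*(b) the loss is (2) and the encoder is frozen.*

*Proof.* The flow exists for all time because the loss is bounded below. By uniqueness, an orthogonal symmetry of the loss that fixes $uv_1^\top$ fixes $W_*(t)$ for all $t$. In case (a), use $W\mapsto(2uu^\top/|u|^2-I)W$. In case (b), use $W\mapsto W(2v_1v_1^\top-I)$. Either way $F_*$ has rank at most one at all times, so $T_2-\tau_\alpha\to\infty$. Since $F_*\not\equiv0$, we have $T_1=\tau_\alpha+O(1)$ for small $c$. ∎

Case (a) includes (2) at $\lambda=1$. It also includes SimCLR with each embedding vector $f$ normalized as $f/\sqrt{|f|^2+\epsilon}$.

### 4.3. All coordinates lie on one curve

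Without rotations, permutation symmetry still forces every row of $W_*$ to solve the same equation. The rows differ only through the numbers $u_i$.

**Lemma 4.3 (Common curve).** *The following identities hold as formal power series.*

*(a) $\theta_*$ is a series in $s=z^2$. There is an $\mathbb R^m$-valued series $\Psi(s,y)$, odd in $y$ and with linear term $yv_1$, such that the rows of $W_*$ are*
$$w_i=\Psi(z^2,zu_i).$$
*At $s=0$ it solves*
$$\gamma_1y\,\partial_y\Psi=H_0^\top\mathcal N(H_0\Psi),\qquad \mathcal N(f)=Mf-\nabla q(f)+O(|f|^5), \tag{3}$$
*where the odd series $\mathcal N$ depends only on the loss.*

*(b) Let $Y_1,\dots,Y_d$ be scalar series in $(s,y)$, odd in $y$, with $Y_j(0,y)=\sum_ka_{jk}y^{2k+1}$. Then*
$$\det\big[Y_j(z^2,zu_i)\big]=z^{d^2}\Delta(u)\det[a_{jk}]_{1\le j\le d,\;0\le k<d}+O(z^{d^2+2}).$$

We prove this in Appendix A.2. A straight curve gives rank one. A curve that bends into $d$ independent directions gives rank $d$.

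To pass from weights to embeddings, put $e_j=H_0v_j$ and, when $\gamma_j\ne0$, $\pi_j(f)=e_j^\top Mf/\gamma_j$. Then $\pi_j(H_0w)=v_j^\top w$. The series
$$X_j(s,y)=\pi_j\big(H(\theta_*)\Psi(s,y)\big) \tag{4}$$
satisfies $\pi_j(f_i)=X_j(z^2,zu_i)$. If a $d\times d$ determinant of these quantities is a nonzero series, then $F_*(t)$ has rank $d$ for all sufficiently negative $t$.

## 5. Breaking rotation invariance

### 5.1. VICReg and batch-normalized Barlow Twins

**Theorem 5.1 (Anisotropy gives simultaneous learning).** *Suppose $q$ is not a scalar multiple of $\mathfrak m^2$. There is a Lebesgue-null set $\mathcal Z\subset\mathbb R^{N\times m}$, depending only on the loss, with the following property. For every encoder with $H_0\notin\mathcal Z$ and $\gamma_d>0$, and every $W_0$ with $\Delta(u)\ne0$, learning is simultaneous.*

Batch-normalized Barlow Twins satisfies the hypothesis for every $\lambda$, including $\lambda=1$, because $\mathrm v+\mathrm v'$ is not a multiple of $\mathrm c$. VICReg satisfies it because its $q$ is nonzero yet vanishes at $(a,a')=(\mathbf 1,0)$, where $\mathfrak m\neq0$.

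The difficulty is that the determinant in Lemma 4.3 involves Taylor terms of the loss up to degree $2d$, which might cancel. In Appendix A.3 we continue it as a rational function of the eigenvalues to the resonances $\gamma_j=(2j-1)\gamma_1$. Its iterated residue there involves no Taylor term beyond the quartic.

### 5.2. Unnormalized Barlow Twins

For the loss (2), put
$$A=I-\lambda C-\delta\operatorname{diag}C,\qquad Q=W^\top AW,$$
where $C=W\Gamma(\theta)W^\top$. Then $d\mathcal L=-\frac12\operatorname{tr}(A\,dC)$, and the flow is
$$\dot W=AW\Gamma,\qquad \dot\theta_a=\tfrac12\operatorname{tr}(Q\,\partial_a\Gamma). \tag{5}$$
With a frozen encoder the common curve is straight. Feature learning bends it through the couplings
$$b_j=\big\langle\nabla_\theta(v_j^\top\Gamma v_1),\ \nabla_\theta(v_1^\top\Gamma v_1)\big\rangle\Big|_{\theta_0},$$
where the eigenvectors are held fixed when differentiating. The number $b_j$ measures whether increasing the top eigenvalue also turns the top eigenvector toward $v_j$.

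**Theorem 5.2 (Feature learning gives simultaneous learning).** *Take the loss (2) with $\lambda\ne1$. Assume $\gamma_1>\max(\gamma_2,0)$ and $\Delta(u)\neq0$. Suppose $b_j\ne0$ for $d-1$ indices $j\ge2$ whose eigenvalues are distinct and nonzero. Then $F_*(t)$ and $W_*(t)$ have rank $d$ for all sufficiently negative $t$, and learning is simultaneous.*

We give the proof in Appendix A.4. The leading coefficient of the determinant is a nonzero multiple of $\Delta(u)(1-\lambda)^{d(d-1)/2}\prod_jb_j$. It vanishes in both cases of Proposition 4.2, as it must.

### 5.3. The case of random networks

Call an encoder *admissible* if it has the form $h(x)=\phi(Vg_\omega(x))$, with $\theta=(V,\omega)$, where:

- the coordinatewise activation $\phi$ is real analytic, with $\phi(0)=0$ and $\phi'(0)\ne0$;
- $g_\omega$ is any network that is smooth in $\omega$ near its initial value;
- the initial vectors $g_\omega(x)$ of the $N$ views are linearly independent.

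Examples of $\phi$ are tanh, GELU and SiLU. The depth and architecture of $g_\omega$ are otherwise arbitrary.

**Corollary 5.3.** *Initialize $V$ and $W_0$ with independent Gaussian entries in an admissible network. Train with VICReg, batch-normalized Barlow Twins, or the loss (2) with $\lambda\ne1$. Then learning is almost surely simultaneous on the event $\gamma_d>0$. This event has probability one if $m\ge N$ and $n>d$.*

The proof is in Appendix A.5.

## 6. Following the loss to zero

### 6.1. A single drop

The results above are local. They leave open whether the new dimensions later decay, returning the trajectory to a low-rank saddle. For the loss (2), we now show that generically they do not.

The flow (5) sees the encoder only through $\Gamma$. Let $\mathcal E$ be the set of smooth maps $\Gamma$ from $\mathbb R^p$ to the symmetric $m\times m$ matrices, for any finite $p$, such that $\Gamma$ and each of its derivatives are bounded and $\inf_\theta\lambda_{\min}(\Gamma(\theta))>0$. We take $\theta_0=0$. Every such map comes from an encoder when $n\ge m$: use $\sqrt n\,\Gamma^{1/2}$, padded with zero rows, on both branches.

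We identify encoders that differ only by unused parameters. We give $\mathcal E$ the uniform $C^3$ distance, with operator norms on the derivatives. A small perturbation may thus add weakly coupled parameters. Our proof adds two.

**Theorem 6.1 (Generic single drop).** *Take the loss (2) with $0<\lambda\ne1$. Fix $W_0$ whose rows are nonzero and pairwise distinct up to sign. There is an open dense subset of $\mathcal E$ on which $\gamma_1>\gamma_2$ and $\mathcal L_*(t)\to0$ as $t\to\infty$. For these encoders, the loss reaches each fixed level in $(0,d/4)$ at time*
$$\frac{\log(1/\alpha)}{\gamma_1}+O(1).$$

Since $\mathcal L(0)=d/4$, the loss has exactly one step on the time scale $\log(1/\alpha)$. We prove the theorem in Appendix B. The main point is that full rank at one early time lets a perturbation of the encoder break any connection to a saddle.

### 6.2. Why a staircase can still be visible

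When features move slowly, long waits remain at finite $\alpha$.

**Proposition 6.2.** *Take the loss (2) with $0<\lambda\le1$, and let $\Gamma\in\mathcal E$ have $\gamma_1>\gamma_2$. Multiply the encoder's learning rate by $\eta\in[0,1]$. There is a constant $K$, independent of $\eta$ and of small $\alpha$, such that*
$$\sigma_k\big(W(\tau_\alpha+t)\big)\le K\big(\alpha^{1-\gamma_k/\gamma_1}+\eta\big)\,e^{\gamma_k\max(t,0)} .$$

*Proof.* The loss decreases, so $W$ and $A$ are bounded. The estimate of Appendix A.1 is uniform in $\eta$ and gives $|W|\le K\min(1,e^{\gamma_1t})$. Since $|\dot\theta|\le K\eta|W|^2$, we get $\|\Gamma-\Gamma_0\|\le K\eta\,g(t)$, where $g(t)=e^{2\gamma_1t}$ for $t\le0$ and $g(t)=1+t$ afterward. Also $A\preceq I$, so
$$\tfrac{d}{dt}|Wv_j|\le\gamma_j|Wv_j|+K\eta\,g(t).$$
The function $e^{-\gamma_jt}g(t)$ is integrable on $\mathbb R$. Hence $|Wv_j|\le K\alpha e^{\gamma_j(\tau_\alpha+t)}+K\eta e^{\gamma_jt}$. Finally, $\sigma_k(W)\le\sum_{j\ge k}|Wv_j|$. ∎

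For $0<\lambda<1$, a frozen encoder therefore needs time at least $\gamma_d^{-1}\log(1/\alpha)-O(1)$ to reach small loss. A generic trained encoder is faster by a factor of at least $\gamma_1/\gamma_d$ as $\alpha\to0$. When $\eta$ is small, the $k$-th dimension ($k\ge2$) is still delayed by at least $\gamma_k^{-1}\log(1/\eta)-O(1)$ in that limit.

## 7. Conclusions

Rotation invariance keeps the first step of SSL at rank one for every smooth encoder with a simple top mode. The published Barlow Twins and VICReg losses lack this symmetry, and from a small readout their first step generically creates every embedding dimension. For unnormalized Barlow Twins with $\lambda\neq1$, generic feature learning in the class $\mathcal E$ removes the intermediate plateaus altogether. In the sense of Definition 3.1, these losses cannot be among the suitable ones in the conjecture of Simon et al.

This is consistent with two side observations in their paper. With standard hyperparameters, SimCLR showed clearer steps than the other two methods, and those two seemed to gain several directions at once.

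Our results have limits. We use gradient flow and shrink only the readout, so we do not model those experiments exactly. The thresholds in Definition 3.1 may be very small, and the $O(1)$ terms large, especially for large $d$. Corollary 5.3 does not cover an exact ReLU in the last hidden layer. The single drop is proved only for the loss (2) and generic members of $\mathcal E$. Proving it for a fixed architecture, or for VICReg, remains open.

## Appendix A. Proofs

### A.1. Proof of Lemma 4.1

Write the flow as $\dot x=\Lambda x+R(x)$, where $\Lambda(\vartheta,W)=(0,W\Gamma_0)$, $R(0)=0$, and $\|DR(x)\|\le K|x|$ near $0$. We have $\|e^{\Lambda t}\|\le e^{\gamma_1t}$ for $t\ge0$. For a function $l$ with $|l(t)|\le|W_0|e^{\gamma_1t}$, consider
$$x(t)=l(t)+\int_{-\infty}^te^{\Lambda(t-t')}R(x(t'))\,dt'. \tag{6}$$
Use the norm $\sup_{t\le t_0}e^{-\gamma_1t}|x(t)|$. On the ball of radius $2|W_0|$, the integral has Lipschitz constant at most $2K|W_0|e^{\gamma_1t_0}/\gamma_1$. For very negative $t_0$, equation (6) therefore has a unique solution in this ball.

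The choice $l_*(t)=z(0,uv_1^\top)$ defines $x_*$. Any solution of the flow with the stated asymptotics satisfies the same integral equation, which gives uniqueness. The choice $l_\alpha(t)=(0,\alpha W_0e^{\Gamma_0(t+\tau_\alpha)})$ gives $x_\alpha$, when both are extended by zero before $-\tau_\alpha$.

For two inputs $l,\tilde l$, put $E(t)=e^{-\gamma_1t}|l-\tilde l|$. Grönwall's inequality gives
$$e^{-\gamma_1t}|x-\tilde x|\le E(t)+K'\int_{-\infty}^te^{\gamma_1t'}E(t')\,dt'. \tag{7}$$
For $l_\alpha$ and $l_*$, with $\gamma'=\max(\gamma_2,0)$, we have
$$E(t)\le|W_0|\min\big(1,e^{-(\gamma_1-\gamma')(t+\tau_\alpha)}\big).$$
Dominated convergence gives $x_\alpha(t)\to x_*(t)$. These estimates do not involve the number of parameters. For the loss (2), they are uniform under small $C^3$ changes of $\Gamma$.

A formal solution $\sum_{k\ge1}x_kz^k$ satisfies $(k\gamma_1-\Lambda)x_k=[z^k]R(x)$. The right side involves only lower coefficients, and $k\gamma_1-\Lambda$ is invertible for $k\ge2$. So $x_1$ determines the series. Its truncation at degree $k$ solves (6) with input $l_*+O(z^{k+1})$. By (7), it differs from $x_*$ by $O(z^{k+1})$. ∎

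### A.2. Proof of Equation (1) and Lemma 4.3

By sign symmetry, each monomial in the Taylor series of $\mathcal L$ has even degree in every column. By permutation symmetry, the series is built from sums of $P_1(f_{i_1})\cdots P_k(f_{i_k})$ over distinct indices, where the $P_l$ are monomials of positive even degree. Inclusion–exclusion writes each such sum as a polynomial in the power sums $S_P=\sum_iP(f_i)$. Fix one such representation in each degree. The quadratic power sums are the entries of $FF^\top$, which gives (1).

**Proof of clause (a).** The substitution $(z,W)\mapsto(-z,-W)$ preserves the formal equation and its leading term. Hence $\theta_*$ is even in $z$ and $W_*$ is odd. By the chain rule, along this solution
$$-\nabla_{f_i}\mathcal L=\sum_Pc_P(z^2)\nabla P(f_i),\qquad c_P=-\partial\mathcal L/\partial S_P .$$
The series $c_P$ do not depend on $i$. Their constant terms depend only on the loss, and $\mathcal N=\sum_Pc_P(0)\nabla P$ has the form in (3). Every row therefore solves one equation
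$$\gamma_1z\,\partial_zw=\mathcal G(z^2,w),$$
where $\mathcal G$ is odd in $w$ and $\mathcal G(0,w)=H_0^\top\mathcal N(H_0w)=\Gamma_0w+O(|w|^3)$.

Define $\Psi$, with linear term $yv_1$, by
$$\gamma_1(2s\partial_s+y\partial_y)\Psi=\mathcal G(s,\Psi). \tag{8}$$
Give $s^ay^{2k+1}$ the weight $2a+2k+1$. Each coefficient of weight $l\ge3$ is determined by those of lower weight, since $l\gamma_1-\Gamma_0$ is invertible. The series $\Psi(z^2,zu_i)$ solves the equation for $w_i$ and has the same linear term. The same invertibility shows that the two agree.

**Proof of clause (b).** Write $Y_j=\sum_ka_{jk}(s)y^{2k+1}$ and apply the Cauchy–Binet formula. A set of indices $k_1<\dots<k_d$ contributes at order at least $\sum_l(2k_l+1)$ in $z$. The minimum $d^2$ is attained only by $\{0,\dots,d-1\}$, and $\det[u_i^{2k+1}]_{0\le k<d}=\Delta(u)$. ∎

### A.3. Proof of Theorem 5.1

Let $r=\min(m,\operatorname{rank}M)$. The discriminant of $\det(xI-H^\top MH)/x^{m-r}$ is a polynomial in $H$. It is nonzero, as we see by taking scaled eigenvectors of $M$ as columns. Thus almost every $H$ with $\gamma_d>0$ lies in the open set $\Omega$ where the top $d$ eigenvalues are positive and simple.

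For $H\in\Omega$, write the solution of (3) with $H_0=H$ as $\sum_k\Psi_ky^{2k+1}$, and put
$$D(H)=\det[v_j^\top\Psi_k]_{1\le j\le d,\;0\le k<d}.$$
By Lemma 4.3(b), applied to the series (4), it suffices to show that $D\ne0$ almost everywhere on $\Omega$. Up to the signs of the eigenvectors, $D$ is locally real analytic. So it suffices to show that $D$ vanishes on no nonempty open subset $O$ of $\Omega$.

**Step 1: a chain of nonzero couplings.** We claim that $O$ contains an $H$ for which
$$\beta_j:=\nabla^2q(e_1)[e_{j-1},e_j]\ne0\qquad(2\le j\le d). \tag{9}$$
In this step, orthogonality refers to the form $M$.

Start from any $H\in O$. The vectors $e_j=Hv_j$ are orthogonal, with $\mathfrak m(e_j)=\gamma_j$. Every nearby orthogonal frame $(e_1',\dots,e_d')$ comes from a nearby matrix. To construct it, project each $e_k$ with $k>d$ orthogonally off the span of the frame, call the result $e_k'$, and set $H'=\sum_ke_k'v_k^\top$.

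Gram–Schmidt parameterizes these frames analytically by a ball in $(\mathbb R^N)^d$. So it is enough to show that no single $\beta_j$ vanishes on all of them. Note that any nearby orthogonal pair or triple extends to a nearby frame.

Suppose $\beta_2=3\nabla q(e_1)\cdot e_2$ vanishes identically. Then for $e$ near $e_1$, the functional $\nabla q(e)$ annihilates $e^\perp$, so it is parallel to $Me$. Euler's identity gives $\nabla(q/\mathfrak m^2)=0$ on an open set, contrary to the hypothesis.

Suppose $\beta_j$ vanishes identically for some $j\ge3$. Then $\operatorname{rank}M\ge d\ge3$. Fix $e$ near $e_1$ and let $S=\nabla^2q(e)$. For $e'\in e^\perp$ near $e_{j-1}$, the functional $S(e',\cdot)$ vanishes on $e^\perp\cap e'^\perp$. It therefore equals $\mu(e')M(e',\cdot)$ on $e^\perp$. Any two such vectors $e'$ have nonzero pairing under $M$, so the symmetry of $S$ makes $\mu$ constant. Hence
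$$\nabla^2q(e)\ \text{ is a multiple of } M \text{ on } e^\perp. \tag{10}$$
With $\Pi=\mathfrak m(e)I-ee^\top M$, this says that $\Pi^\top S\Pi$ and the nonzero matrix $\Pi^\top M\Pi$ are linearly dependent. That is a polynomial condition on $e$. So (10) holds for all $e\in\mathbb C^N$ with $\mathfrak m(e)\ne0$.

Take $\nu\in\mathbb C^N$ with $\mathfrak m(\nu)=0$. Since $\operatorname{rank}M\ge3$, there is $e\in\nu^\perp$ with $\mathfrak m(e)\ne0$. The line $e+t\nu$ stays in $\nu^\perp$, and $\mathfrak m$ is constant on it. By (10), $q(e+t\nu)$ is affine in $t$, so $q(\nu)=0$. A quadratic form of rank at least three is irreducible, and therefore $q=\mathfrak m\,q_2$ with $q_2$ quadratic. Now $q_2(e+t\nu)$ is also affine, so $q_2(\nu)=0$ for every such $\nu$. Thus $q_2$ is a multiple of $\mathfrak m$, again a contradiction. This proves (9).

**Step 2: varying the eigenvalues.** Fix $H\in O$ satisfying (9). Let $H_\kappa=\sum_i\sqrt{\kappa_i}\,e_iv_i^\top$, where $\kappa_2,\dots,\kappa_d$ are variables and the other $\kappa_i$ equal $1$. For the solution of (3) with features $H_\kappa$, put $x_{ik}=\sqrt{\kappa_i}\,v_i^\top\Psi_k$ and
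$$f=H_\kappa\Psi=\sum_{i,k}x_{ik}\,e_i\,y^{2k+1}.$$
Then $x_{i0}=\mathbf 1_{i=1}$. For $k\ge1$, equation (3) reads
$$r_{ik}\,x_{ik}=\kappa_i\,e_i\cdot[y^{2k+1}]\big(\mathcal N(f)-Mf\big),\qquad r_{ik}=(2k+1)\gamma_1-\kappa_i\gamma_i. \tag{11}$$
The right side is $\kappa_i$ times a polynomial in coefficients with second index less than $k$. So each $x_{ik}$ is a rational function of $\kappa$, whose denominator is a product of factors $r_{i'k'}$ with $1\le k'\le k$.

Let $D_j=\det[x_{ik}]_{1\le i\le j,\;0\le k<j}$. It suffices to show that the rational function $D_d$ is nonzero. For then $D(H_\kappa)\ne0$ for some $\kappa$ arbitrarily close to $(1,\dots,1)$.

**Step 3: iterated residues.** Put $r_j=r_{j,j-1}$ and $n_j=r_jx_{j,j-1}$. For $2\le j\le d$, let $Z_j$ be the affine space $\{r_j=\dots=r_d=0\}$, and let $Z_{d+1}$ be the whole $\kappa$-space. Call a rational function *regular on $Z_j$* if it can be written with a denominator that does not vanish identically there.

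The factor $r_{ik}$ vanishes identically on $Z_j$ exactly when $j\le i\le d$ and $k=i-1$. Hence the following are regular on $Z_j$: all $x_{ik}$ with $k\le j-2$, all $x_{i,j-1}$ with $i\ne j$, and $n_j$.

We first show that $n_j\not\equiv0$ on $Z_j$. We have $n_2=-\kappa_2\beta_2/3$, and $\kappa_2=3\gamma_1/\gamma_2$ on $Z_2$. Now let $j\ge3$, and consider (11) with $(i,k)=(j,j-1)$. A coefficient $x_{i',j-2}$ can enter only through $\nabla q$, together with two factors $ye_1$. Therefore
$$n_j=-\kappa_j\beta_j\frac{n_{j-1}}{r_{j-1}}+(\text{regular on }Z_{j-1}).$$
If $n_j$ vanished on $Z_j$, then multiplying by $r_{j-1}$ and restricting to $Z_{j-1}$ would give $\kappa_j\beta_jn_{j-1}\equiv0$ there. This is impossible by (9) and induction, since $\kappa_j$ is a nonzero constant on $Z_{j-1}$.

Next, expanding $D_j$ along its last column gives
$$D_j=D_{j-1}\frac{n_j}{r_j}+(\text{regular on }Z_j).$$
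Start from $D_1=1$. By the same argument, $D_{j-1}\not\equiv0$ on $Z_j$ implies $D_j\not\equiv0$ on $Z_{j+1}$. The case $j=d$ finishes the proof. ∎

### A.4. Proof of Theorem 5.2

Both $W_*^\top W_*$ and $Q_*$ equal $s|u|^2v_1v_1^\top+O(s^2)$. By (5),
$$\theta_*=\theta_0+\frac{s|u|^2}{4\gamma_1}\nabla_\theta(v_1^\top\Gamma v_1)+O(s^2).$$
Thus $\Gamma=\Gamma_0+s\Gamma_1+O(s^2)$, with $v_j^\top\Gamma_1v_1=|u|^2b_j/(4\gamma_1)$. In (8) we may take
$$\mathcal G(s,w)=(1-\delta\,w^\top\Gamma w)\,\Gamma w-\lambda\,\Gamma W_*^\top W_*\Gamma w .$$

At $s=0$ the solution is $\Psi=\psi(y)v_1$, where $\psi=y+O(y^3)$ and
$$y\psi'=a\psi,\qquad a=1-\delta\gamma_1\psi^2 .$$

Take the coefficient of $s$ in (8) and project onto $v_j$, $j\ge2$. The variation of the scalar factor and the term containing $\lambda$ are both parallel to $v_1$, so they drop out. With $\rho_j=\gamma_j/\gamma_1<1$, we find
$$[s]\,v_j^\top\Psi=\frac{|u|^2b_j}{4\gamma_1^2}\,g_j,\qquad (2+y\partial_y)g_j=a\,(\rho_jg_j+\psi).$$
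Expand $g_j=\sum_kg_{jk}\psi^{2k+1}$, and set $g_{j,-1}=0$. Since $y\partial_y=a\psi\partial_\psi$,
$$(2k+3-\rho_j)g_{jk}=\delta\gamma_1(2k-1-\rho_j)g_{j,k-1}+\mathbf 1_{k=0}-\delta\gamma_1\mathbf 1_{k=1}.$$
Hence $g_{j0}=1/(3-\rho_j)$, and by induction
$$g_{jk}=(\delta\gamma_1)^k\Big(\frac1{2k+3-\rho_j}-\frac1{2k+1-\rho_j}\Big)\qquad(k\ge1). \tag{12}$$

Let $J$ be the set of $d-1$ indices in the hypothesis. The matrix $[g_{jk}]_{j\in J,\,1\le k<d}$ is nonsingular. Otherwise, since $\delta\neq0$, a nontrivial combination $\sum_{j\in J}t_j/(x-\rho_j)$ would take one value at the $d$ points $x=3,5,\dots,2d+1$. Subtracting that value would give a nonzero rational function with $d$ zeros and a numerator of degree at most $d-1$.

The series (4) satisfy $X_1=\psi+O(s)$ and, for $j\in J$,
$$X_j=s\Big(\frac{|u|^2b_j}{4\gamma_1^2}g_j+h_j\psi\Big)+O(s^2).$$
Here the constant $h_j$ comes from the first-order change in $H$. Apply Lemma 4.3(b) to $X_1$ and the series $X_j/s$. Passing from the powers $y^{2k+1}$ to the powers $\psi^{2k+1}$ is a unitriangular change of basis, and it turns the first row of coefficients into $(1,0,\dots,0)$. Therefore
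$$\det[\pi_j(f_i)]_{j\in\{1\}\cup J}=z^{d^2+2d-2}\Big(\Delta(u)\,\det[g_{jk}]\prod_{j\in J}\frac{|u|^2b_j}{4\gamma_1^2}+O(z^2)\Big).$$
The leading coefficient is nonzero. So $F_*(t)$, and hence $W_*(t)$, has rank $d$ for all sufficiently negative $t$. ∎

### A.5. Proof of Corollary 5.3

Let $G$ be the matrix whose rows are the initial vectors $g_\omega(x)$. It has rank $N$, so $GV^\top$ has a density on $\mathbb R^{N\times m}$. The critical points of $\phi$ are isolated, so $H_0=\phi(GV^\top)$ also has a density. Theorem 5.1 now handles VICReg and batch-normalized Barlow Twins.

For all three losses, $\mathfrak m$ is positive definite on the $(n-1)$-dimensional space of centered columns with $a=a'$. If $m\ge N$, then $H_0$ almost surely has rank $N$. It follows that $\gamma_d>0$ when $n>d$.

It remains to check the hypothesis of Theorem 5.2. Put $r=\min(m,N)$, so that $r\ge d$ if $\gamma_d>0$. Let $\mu_1,\dots,\mu_r$ be the roots of $\det(xI-\Gamma)/x^{m-r}$, and define
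$$E_i=\Gamma\prod_{l\ne i}(\Gamma-\mu_lI),\qquad B_i=\sum_a\operatorname{tr}(E_i\partial_a\Gamma)\,\partial_a\Gamma,\qquad \mathcal R=\prod_{i\ne j}\operatorname{tr}(E_jB_iE_iB_i).$$
The quantity $\mathcal R$ is symmetric in the roots. It is therefore a polynomial in $\Gamma$ and its first derivatives, hence analytic in $V$.

If a root is zero or repeated, some $E_i$ vanishes and $\mathcal R=0$. Otherwise $E_i$ is a nonzero multiple of $v_iv_i^\top$, where we index eigenvectors by the roots. The $(i,j)$ factor of $\mathcal R$ is then a nonzero multiple of $b_{ij}^2$, where
$$b_{ij}=\big\langle\nabla_\theta(v_j^\top\Gamma v_i),\ \nabla_\theta(v_i^\top\Gamma v_i)\big\rangle.$$
So it suffices to find one $V$ with $\mathcal R\ne0$.

First consider the linear encoder $\Gamma=VSV^\top$, with $S=G^\top MG$ fixed. Direct differentiation gives $b_{ij}=2v_i^\top VS^2V^\top v_j$ for $i\ne j$. The matrix $S$ has $n$ positive and $n$ negative eigenvalues. Taking scaled eigenvectors as columns gives a matrix $P$ such that $P^\top SP=\operatorname{diag}(I_n,-I_n)$ and $P^\top S^2P$ is positive and diagonal. Let
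$$U=\exp\begin{pmatrix}0&\mathbf 1\mathbf 1^\top\\ \mathbf 1\mathbf 1^\top&0\end{pmatrix}.$$
This matrix preserves the form $\operatorname{diag}(I_n,-I_n)$, and all its entries are positive. So the columns of $PU$ are orthogonal and non-null for $S$, while all their pairings under $S^2$ are positive. Use $r$ of them, suitably scaled, as the first rows of a matrix $\tilde V$, and set the other rows to zero. Then $\tilde VS\tilde V^\top$ is diagonal with $r$ distinct nonzero eigenvalues, and every $b_{ij}$ is nonzero.

For the actual network, take $V=\varepsilon\tilde V$ and let $\varepsilon\to0$. The matrices $\Gamma/(\varepsilon\phi'(0))^2$ and $\partial_V\Gamma/(\varepsilon\phi'(0)^2)$ converge to those of the linear encoder, while $\partial_\omega\Gamma=O(\varepsilon^2)$. For small $\varepsilon$, the $r$ eigenvalues are therefore distinct and nonzero, and every $b_{ij}$ is nonzero. ∎

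## Appendix B. Proof of the generic single drop

We prove Theorem 6.1. We use two classical facts about a real polynomial $\ell$. It has finitely many critical values. Also, near any point $V_0$ it satisfies $|\nabla\ell|\ge c\,|\ell-\ell(V_0)|^\beta$ for some $c>0$ and $\beta\in(0,1)$ (Łojasiewicz, 1963).

**Convergence.** With $V=W\Gamma^{1/2}$, the loss is a fixed coercive polynomial $\ell(V)$, and $|\nabla\mathcal L|\ge\lambda_{\min}(\Gamma)^{1/2}|\nabla\ell|$. The level sets of $\ell$ are compact. So for each level $L$ we have $|\nabla\mathcal L|\ge c\,|\mathcal L-L|^\beta$ whenever $\mathcal L$ is near $L$. Integrating along the flow gives, for small $\varepsilon$:

> (∗) A trajectory on which $L\le\mathcal L\le L+\varepsilon$ has length at most $K\varepsilon^{1-\beta}$.

The constant depends on the encoder only through its lower eigenvalue bound. Every trajectory thus converges to a critical point, and its final loss is a critical value of $\ell$.

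**Critical points of positive loss are strict saddles.** At a critical point $AW=0$, so $AC=0$. The loss is convex in $C$ and vanishes at $I$, which gives
$$0\ge\mathcal L-\tfrac12\operatorname{tr}\big(A(I-C)\big)=\mathcal L-\tfrac12\operatorname{tr}A .$$
If $\mathcal L>0$, there is therefore a vector $a$ with $a^\top Aa>0$. Since $AW=0$ and $A\neq0$, we have $\operatorname{rank}W<d\le m$. Choose $\nu\ne0$ with $W\Gamma\nu=0$. Replacing $W$ by $W+\varepsilon a\nu^\top$ changes the loss by $-\frac12\varepsilon^2(\nu^\top\Gamma\nu)\,a^\top Aa+O(\varepsilon^4)$. So the Hessian has a negative eigenvalue.

**Reduction.** Let $\mathcal E_0\subset\mathcal E$ be the set where $\gamma_1>\gamma_2$ and $\Delta(W_0v_1)\ne0$. It is open. It is dense because we may add a small constant matrix to $\Gamma$, and $v\mapsto\Delta(W_0v)$ is a nonzero polynomial.

On $\mathcal E_0$, each $\mathcal L_*(t)$ is continuous in $\Gamma$, being a locally uniform limit of continuous functions by Appendix A.1. The final loss $L_\infty(\Gamma)=\inf_t\mathcal L_*(t)$ is therefore upper semicontinuous. It takes finitely many values, so $\{L_\infty=0\}$ is open.

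Suppose this set is not dense. Take a nonempty open subset of $\mathcal E_0$ that misses it, and restrict to the points where $L_\infty$ is smallest. We obtain a nonempty open set $\mathcal O$ on which $L_\infty$ is a positive constant. We will derive a contradiction.

**Step 1: a convenient encoder.** We make four small changes to an element of $\mathcal O$.

1. Convolve with a narrow Gaussian, so that $\Gamma$ is real analytic.
2. Add a constant matrix, so that $\Gamma_0$ has simple spectrum.
3. Add $\varepsilon_1\tanh(\kappa_1)(\sum_jv_j)(\sum_jv_j)^\top$, with a new parameter $\kappa_1$. This adds $\varepsilon_1^2$ to each $b_j$, so we can make them all nonzero.
4. Multiply by $g(\kappa)=1+\varepsilon_2\tanh\kappa$, with a new parameter $\kappa$ and $\varepsilon_2>0$. This leaves $b_j$ unchanged for $j\ge2$.

The result $\Gamma\in\mathcal O$ is analytic. By Theorem 5.2, $W_*(t)$ has rank $d$ for very negative $t$. We now drop the stars.

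The parameter $\kappa$ acts as a clock. By (5), $\dot\kappa=\frac{g'}{2g}\operatorname{tr}(Q\Gamma)$ and $\frac d{dt}|W|^2=2\operatorname{tr}(Q\Gamma)$. Hence
$$|W|^2=4\int_0^\kappa g/g' ,$$
and $\kappa$ is a strictly increasing function of $|W|^2$. On some half-line $t\le t_1$, the derivative of $|W|^2$ is positive. For $t\ge t_1$, $|W|$ is bounded away from zero, since $\mathcal L\le\mathcal L(t_1)<d/4$.

We can thus choose $t_2<t_1$ with the following properties. On $\mathcal I=(-\infty,t_2)$ we have $\dot\kappa>0$, $Q\ne0$ and $\operatorname{rank}W=d$. At all later times, including $t=\infty$, we have $\kappa(t)>\kappa(t_2)$.

Call a smooth symmetric-matrix-valued function $\Xi(\theta)$ a *test perturbation* if it has compact support in the slab $0<\kappa<\kappa(t_2)$. Let $x_\varepsilon$ be the escape trajectory of $\Gamma+\varepsilon\Xi$. It agrees with $x$ at very negative times. Its derivative $\zeta=\partial_\varepsilon x_\varepsilon|_{\varepsilon=0}$ therefore exists, vanishes at very negative times, and solves
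$$\dot\zeta=-\mathcal H(t)\zeta+\tfrac12\nabla_x\operatorname{tr}(Q\,\Xi),\qquad \mathcal H(t)=\nabla^2\mathcal L(x(t)). \tag{13}$$
The forcing is supported in $\mathcal I$.

**Step 2: a decaying adjoint solution.** Let $\mathcal H_\infty$ be the Hessian at $x(\infty)$. Split vectors as $y=y_-+y_+$, according to its negative and nonnegative eigenspaces. The negative eigenspace is nontrivial. Choose $\mu>0$ such that the negative eigenvalues are at most $-\mu$, and put $\mathcal Q(y)=|y_-|^2-|y_+|^2$.

Consider any equation $\dot y=-(\mathcal H_\infty+E(t))y$ with $\|E\|\le\mu/8$. Whenever $\mathcal Q(y)\ge0$ we have $|y|^2\le2|y_-|^2$, and differentiation gives
$$\tfrac d{dt}\mathcal Q(y)\ge\mu|y_-|^2,\qquad \tfrac d{dt}|y_-|^2\ge\mu|y_-|^2 . \tag{14}$$
So the cone $\mathcal Q\ge0$ is forward invariant, and nonzero solutions in it grow exponentially.

Take a ball around $x(\infty)$ that avoids the slab and on which $\|\nabla^2\mathcal L-\mathcal H_\infty\|\le\mu/8$. For small $\varepsilon$ we have $\Gamma+\varepsilon\Xi\in\mathcal O$, so $x_\varepsilon$ has the same final loss as $x$. By (∗), there is a time $T>t_2$, independent of $\Xi$, after which $x_\varepsilon$ stays in the ball for all sufficiently small $\varepsilon$.

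The difference $x_\varepsilon-x$ is then a bounded solution of an equation of the above form. So $\mathcal Q(x_\varepsilon-x)\le0$, and hence $\mathcal Q(\zeta(t))\le0$ for all $t\ge T$.

Fix $T'>T$. As $\Xi$ varies, the vectors $\zeta(T')$ form a linear space on which $\mathcal Q\le0$. This space lies in the graph $\{y_++By_+\}$ of a linear map $B$ into the negative eigenspace with $\|B\|\le1$. For any nonzero $a$ in that eigenspace, the vector $a-B^\top a$ is orthogonal to the graph and has $\mathcal Q\ge0$.

Use this vector as the value at $T'$ of a solution of the adjoint equation
$$\dot\xi=\mathcal H(t)\xi . \tag{15}$$
The pairing $\langle\xi,\zeta\rangle$ is constant after $t_2$, so $\xi(T)$ is orthogonal to every $\zeta(T)$. Applying (14) in reversed time gives
$$|\xi(t)|^2\le2e^{-\mu(t-T)}|\xi(T)|^2\qquad(T\le t\le T').$$
Normalize $|\xi(T)|=1$ and let $T'\to\infty$ along a subsequence. We obtain a nonzero solution $\xi=(\chi,X)$ of (15) that tends to $0$ as $t\to\infty$ and is orthogonal at time $T$ to every $\zeta$. Here $\chi$ is the $\theta$-component and $X$ is the $W$-component. The solution extends to all of $\mathbb R$ and is analytic in $t$.

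By (13), for every test perturbation,
$$\int_{\mathcal I}\Big(\operatorname{tr}\big(DQ[\xi]\,\Xi\big)+\operatorname{tr}\big(Q\,D\Xi[\chi]\big)\Big)\,dt=0 . \tag{16}$$

**Step 3: the encoder component vanishes.** On $\mathcal I$ the curve $\theta(t)$ is a graph $\bar\theta(\kappa)$ over the clock, so functions of $t$ may be viewed as functions of $\kappa$. Write $\chi=c(t)\dot\theta+\chi_\perp$, where $\chi_\perp$ has zero $\kappa$-component. For a bump function $\varrho\ge0$, take
$$\Xi(\theta)=\varrho(\kappa)\,\big\langle\chi_\perp(\kappa),\,\theta-\bar\theta(\kappa)\big\rangle\,Q(\kappa),$$
cut off away from the curve. This vanishes on the curve, and (16) becomes $\int\varrho\,|\chi_\perp|^2|Q|^2\,dt=0$. Hence $\chi=c\,\dot\theta$ on $\mathcal I$.

For a general test perturbation we now have $D\Xi[\chi]=c\,\frac d{dt}\Xi(\theta(t))$. The values of $\Xi$ along the curve are arbitrary, so integrating (16) by parts gives
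$$DQ[\xi]=\tfrac d{dt}(cQ)\quad\text{on }\mathcal I .$$
Insert both identities into the $\theta$-component of (15), using (5):
$$\dot\chi_a=-\tfrac12\operatorname{tr}\big(DQ[\xi]\,\partial_a\Gamma\big)-\tfrac12\operatorname{tr}\big(Q\,D\partial_a\Gamma[\chi]\big)=-\frac d{dt}\Big(\frac c2\operatorname{tr}(Q\,\partial_a\Gamma)\Big)=-\dot\chi_a .$$
So $\chi$ is constant on $\mathcal I$, and by analyticity on $\mathbb R$. It tends to zero, so $\chi\equiv0$ and $c=0$. Consequently $DQ[\xi]=0$ on $\mathcal I$, and hence on $\mathbb R$.

**Step 4: the readout component vanishes.** Put $Y=AX+DA[\xi]\,W$. Since $\chi=0$, equation (15) reads $\dot X=-Y\Gamma$. The identity $DQ[\xi]=0$ reads
$$X^\top AW+W^\top Y=0 . \tag{17}$$
Together with (5), these give
$$\tfrac d{dt}(W^\top X)=\Gamma W^\top AX+X^\top AW\Gamma,$$
which is symmetric. As $W^\top X\to0$, the matrix $W^\top X$ is symmetric at all times.

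On $\mathcal I$, $W$ has rank $d$. There the identity $W^\top X=X^\top W$ implies $X=SW$ for a symmetric $d\times d$ matrix $S$. Using full rank again, (17) becomes
$$SA+AS=\lambda(SC+CS)+\delta\operatorname{diag}(SC+CS).$$
As $t\to-\infty$ we have $A\to I$ and $C\to0$. For very negative $t$, the only solution of this linear equation is $S=0$. Thus $\xi(t)=0$ at such a time, which is impossible for a nonzero solution of (15).

This contradiction shows that $\{L_\infty=0\}$ is dense as well as open. On this set, $\mathcal L_*$ decreases from $d/4$ to $0$. The statement about hitting times follows from Lemma 4.1 and the monotonicity of the loss. ∎
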